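# Critical Sparsity Values of Three-Camera Discrete Tomography: A Short Proof of Unique Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petra, Schnörr and Schröder derived two critical particle numbers for tomographic PIV on a hexagonal grid with three cameras. Below the first, a random particle image is uniquely recoverable with high probability. Below the second, the same holds after perturbing the projection matrix. We give one short proof of both statements, without expanders, rank conditions or martingales. With $d$ rays per camera, up to $\frac53\sqrt d$ particles are recovered with probability tending to one, simultaneously for all positive values of the nonzero matrix entries. This range contains both critical values.

## 1. Introduction

Tomographic particle image velocimetry (PIV) [2] locates tracer particles in a fluid from a few simultaneous camera images. After discretization, the task is to solve

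$$Ax=b,\qquad x\ge0,\qquad A\in\{0,1\}^{m\times n},\qquad m\ll n,$$

where $A$ records which rays meet which cells, and $b=Ax^*$ for a sparse particle image $x^*\ge0$. How many randomly placed particles can $x^*$ contain and still be the only solution?

For three cameras viewing a hexagon of diameter $d$, the main result of Petra, Schnörr and Schröder [11, Props. 3.6 and 3.7] gives two critical values: $\tilde k_\delta$ for $A$, and $k_{crit}$ for a matrix $\tilde A$ obtained by perturbing the nonzero entries of $A$. Theorem 3.5 below contains both statements. It also shows that the larger value $k_{crit}$ is reached without perturbation.

The proof runs as follows. If uniqueness fails, some set of particles meets exactly the same rays as a disjoint set of cells. Listing such a set in random order shows that it cannot be small. Unfolding it into a tree shows that it cannot be large.

### 1.1. Related Work

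The argument in [11] computes the expected dimensions of a reduced system and proves a martingale tail bound for its number of rows. It then applies two uniqueness criteria from [10], which rest on an expander theorem [12] and on a rank lemma for perturbed matrices [4]. These criteria assume an expansion inequality for all sets up to a given size. In [11] the inequality is checked for the expected dimensions, and "with high probability" refers to the concentration of the number of rows. We bypass the criteria and bound the probability of non-uniqueness itself. We know of no other proof of the two propositions.

Our ingredients have the following origins.

- The sign observation in Lemma 2.1 is standard; see [10, Eq. (3.3)] and [12]. The sets it produces form one of the two classes of *termatiko sets* of Yakimenka and Rosnes [13], who also stress that only the zero pattern of the matrix matters.
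- The random-order count in Lemma 3.2 adapts the satisfiability coding lemma of Paturi, Pudlák and Zane [9].
- Combining a tree recursion for large sets with a union bound for small ones is familiar from iterative decoding and hypergraph cores [5, 6, 8]. There the incidence graph is random, whereas here it is a fixed lattice.

The only non-elementary results used for Theorem 3.5 are two classical correlation inequalities, stated in Section 2.1.

### 1.2. Notation

$C$ is the set of cells and $n=|C|$. The set of rays is $R$, and a ray is identified with the set of its cells. For $S\subseteq C$, $\mathcal N(S)$ is the set of rays meeting $S$. Asymptotic notation refers to $d\to\infty$, and *with high probability* means with probability $1-o(1)$.

## 2. Supports of Null Vectors of Projection Matrices

### 2.1. Preliminaries

Each cell $c$ lies on $\ell$ rays $r_1(c),\dots,r_\ell(c)$, one per camera, and two rays share at most one cell. A *weighting* of $A$ is a nonnegative matrix with the same zero entries as $A$. Both $A$ and the perturbed matrices $\tilde A$ are weightings.

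As in [11], $k$ particles are placed in cells independently and uniformly, and $X$ denotes the set of occupied cells. The *reduced system* keeps the rays in $\mathcal N(X)$ and the cells all of whose rays are kept. Its expected dimensions are

$$N_R(k)=\mathbb E\,|\mathcal N(X)|,\qquad N_C(k)=\mathbb E\,\big|\{c:\mathcal N(\{c\})\subseteq\mathcal N(X)\}\big| .$$

We also use random sets $Y\subseteq C$ that contain each cell independently. An event is *increasing* if it is preserved when cells are added to $Y$. Increasing events $E_1,\dots,E_j$ *occur disjointly* if $Y$ has pairwise disjoint subsets $Y_1\in E_1,\dots,Y_j\in E_j$. For increasing events, the inequalities of Harris [3] and of van den Berg and Kesten [1] give

$$\Pr\Big(\bigcup_iE_i\Big)\le1-\prod_i\big(1-\Pr(E_i)\big),\tag{H}$$

$$\Pr(E_1,\dots,E_j\text{ occur disjointly})\le\prod_i\Pr(E_i).\tag{BK}$$

### 2.2. A Condition for Uniqueness

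**Definition.** A nonempty set $S\subseteq C$ is *ambiguous* if $\mathcal N(S)=\mathcal N(T)$ for some $T\subseteq C\setminus S$.

**Lemma 2.1.** *Suppose that $X$ has no ambiguous subset. Then for every weighting $B$ and every $x^*\ge0$ supported in $X$, the only nonnegative solution of $Bx=Bx^*$ is $x^*$.*

*Proof.* Let $x$ be another solution and put $v=x-x^*$. Since $Bv=0$, a ray meets $S=\{c:v_c<0\}$ if and only if it meets $T=\{c:v_c>0\}$. As $v\ne0$, both sets are nonempty, so $S$ is ambiguous. As $x\ge0$, we have $S\subseteq X$, a contradiction. ∎

## 3. Three Cameras – The Hexagonal Grid

### 3.1. Imaging Geometry

Let $d$ be odd. In symmetric coordinates, the grid of [11, Sect. 3.1] is $C=\Pi\cap H^3$, where

$$H=\{a\in\mathbb Z:|a|\le(d-1)/2\},\qquad \Pi=\{c\in\mathbb R^3:c_1+c_2+c_3=0\}.$$

The ray $r_i(c)$ consists of the $d-|c_i|$ cells whose $i$-th coordinate equals $c_i$. There are $d$ rays in each direction, and $n=(3d^2+1)/4$. Directions are indexed modulo 3.

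A pair of cells $(c',c'')$ is a *witness* for $(c,i)$ if $c,c',c''$ are distinct and

$$c_i+c'_{i+1}+c''_{i+2}=0.\tag{3.1}$$

The equation says that the rays $r_i(c)$, $r_{i+1}(c')$, $r_{i+2}(c'')$ pass through a common cell.

We need just one property of an ambiguous set $S$: *for every $c\in S$ and every direction $i$, there is a witness for $(c,i)$ in $S$.* To see this, choose $g\in T\cap r_i(c)$, then $c'\in S\cap r_{i+1}(g)$ and $c''\in S\cap r_{i+2}(g)$. The cells $c,c',c''$ differ from $g$ and lie on different rays through $g$, so they are distinct.

### 3.2. Size of the Critical Values

Let $\delta=(\sqrt5-1)/2$. In [11], the values $k_\delta$ and $k_{crit}$ are defined by $N_R=3\delta N_C$ and $N_R=N_C$, respectively, and $\tilde k_\delta=N_C(k_\delta)/(1+\delta)$. Since $k$ counts particles, we take the largest integers with $N_R\ge3\delta N_C$ and $N_R\ge N_C$. The next lemma leaves a margin of order $\sqrt d$ below $\frac53\sqrt d$, so rounding plays no role.

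**Lemma 3.1.** $\ \tilde k_\delta\le k_\delta\le k_{crit}\le\big(\sqrt{8/3}+o(1)\big)\sqrt d$.

*Proof.* Clearly $N_R(k)\le3\min(k,d)$. From $\delta(1+\delta)=1$ and $3\delta>1$ we get $\tilde k_\delta\le N_R(k_\delta)/3\le k_\delta\le k_{crit}$.

Put $P=\sum_c|r_1(c)||r_2(c)||r_3(c)|$. Since $\sum_c|r_i(c)|^{-1}=d$ for each $i$, Hölder's inequality gives $n^4\le Pd^3$.

A cell is kept in the reduced system if it is occupied. It is also kept if it is empty and each of its three rays holds exactly one particle. Hence, uniformly for $\sqrt d\le k\le d^{3/4}$,

$$N_C(k)\ge(1-o(1))\Big(k+\frac{k^3P}{n^3}\Big)\ge(1-o(1))\,k\Big(1+\frac{3k^2}{4d}\Big).$$

In this range, $N_C(k)\le3k$ forces $k^2\le(8/3+o(1))d$. For $k>d^{3/4}$, monotonicity gives $N_C(k)\ge(3/4-o(1))d^{5/4}>3d$. ∎

### 3.3. Small Ambiguous Sets

From now on, $Y$ contains each cell independently with probability

$$p=\tfrac94\,d^{-3/2},$$

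and $\varepsilon=50^{-3}$.

**Lemma 3.2.** *With high probability, $Y$ has no ambiguous subset of size at most $\varepsilon\sqrt d$.*

*Proof.* An ambiguous set has at least three cells. Fix $3\le s\le\varepsilon\sqrt d$ and put $w=d/s^2\ge1$.

In a sequence $\sigma$ of $s$ cells, call a coordinate $c_i$ with $i\in\{1,2\}$ *predictable* if (3.1) holds for two earlier terms $c',c''$. Let $D(\sigma)$ be the number of predictable coordinates. A cell is determined by its first two coordinates. Given the earlier cells, each of these has at most $d$ values, of which at most $s^2$ are predictable. Therefore

$$\sum_{\sigma\in C^s}w^{D(\sigma)}\le(d+ws^2)^{2s}=(2d)^{2s}.\tag{3.2}$$

Now order an ambiguous set of size $s$ uniformly at random. A cell comes after both members of a given witness for it with probability $1/3$, so $\mathbb E D\ge2s/3$. By Jensen's inequality, the orderings of this set contribute at least $s!\,w^{2s/3}$ to (3.2).

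Using $s!\ge(s/e)^s$, the expected number of ambiguous $s$-subsets of $Y$ is therefore at most

$$\frac{p^s(2d)^{2s}}{s!\,w^{2s/3}}\le\Big(9e\,\big(s/\sqrt d\big)^{1/3}\Big)^s\le\frac{25^3s}{\sqrt d}\,2^{3-s}.$$

The sum over $s$ is $O(d^{-1/2})$. ∎

### 3.4. Large Ambiguous Sets

We define *witness trees*, in which each node carries a cell and a direction, called its *label*. A tree of depth 0 at $(c,h)$ is a single node with cell $c$ and label $h$. A tree of depth $t+1$ at $(c,h)$ has this node as its root. For each of the two directions $i\ne h$, one chooses a witness $(c',c'')$ for $(c,i)$ and attaches to the root trees of depth $t$ at $(c',i+1)$ and at $(c'',i+2)$.

Thus a child enters its parent's equation (3.1) only through the coordinate named by its label. A tree is *proper* if all its cells are distinct.

**Lemma 3.3.** *Let $u_0=1$ and $u_{t+1}=1-\exp(-3u_t^4)$. Then $u_t\to0$. For all large $d$ and all $c,h,t$, the probability that $Y$ contains a proper tree of depth $t$ at $(c,h)$ is at most $pu_t^2$.*

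*Proof.* Put $\eta=\sum_{j=1}^{12}1/j>3$. For $0<u<1$, the weighted AM–GM inequality gives

$$-\log(1-u)\ge\sum_{j=1}^{12}\frac{u^j}{j}\ge\eta\,u^{12/\eta}>3u^4 .$$

So $1-\exp(-3u^4)<u$ on $(0,1]$, and $u_t$ decreases to 0.

By Cauchy–Schwarz, the number of witnesses for any $(c,i)$ is at most

$$\sum_{g\in r_i(c)}|r_{i+1}(g)|\,|r_{i+2}(g)|\le M:=\sum_{a\in H}(d-|a|)^2=\big(\tfrac7{12}+o(1)\big)d^3 .$$

Since $Mp^2\to189/64<3$, we have $Mp^2/(1-p^2)\le3$ for large $d$.

We now use induction on $t$, the case $t=0$ being trivial. Let $E_i$ be the event that, for some witness $(c',c'')$ for $(c,i)$, the set $Y$ contains disjoint proper trees of depth $t$ at $(c',i+1)$ and $(c'',i+2)$. For a fixed witness this has probability at most $p^2u_t^4$, by (BK). By (H) and the bound $1-a\ge e^{-a/(1-a)}$,

$$\Pr(E_i)\le1-(1-p^2u_t^4)^M\le u_{t+1}.$$

If $Y$ contains a proper tree of depth $t+1$ at $(c,h)$, then $\{c\in Y\}$, $E_{h+1}$ and $E_{h+2}$ occur disjointly. By (BK), this has probability at most $pu_{t+1}^2$. ∎

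**Lemma 3.4.** *For fixed $t$, the expected number of cells that are roots of an improper tree of depth $t$ in $Y$ is $O(1)$.*

*Proof.* Start from the root and list the witnesses of the tree in breadth-first order, taking the two witnesses of each node consecutively. Stop at the first witness, say the $q$-th, that repeats a cell. The number of distinct cells seen is then

$$s\le1+2(q-1)+1=2q.$$

Regard these cells as $s$ unknown points of $\Pi$, subject to the $q$ equations (3.1). The number of systems arising in this way is bounded in terms of $t$.

We show below that the $q$ equations are linearly independent on $\Pi^s$. A solution is then determined by some $2s-q$ of its coordinates, so at most $d^{2s-q}$ solutions lie in $C^s$. The expected number of solutions formed by distinct cells of $Y$ is at most

$$p^sd^{2s-q}=(9/4)^s\,d^{s/2-q}=O(1),$$

which proves the lemma.

Each of the first $q-1$ equations introduces a new unknown, so these are independent. It remains to satisfy them while violating the last one. Let the last witness belong to $(c,i)$, let $h$ be the label of $c$, and let $j$ be the third direction. The last equation reads

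$$c_i+y_h+z_j=0$$

with distinct unknowns $c,y,z$.

Let $F$ be the set of children of $c$ listed before the last witness. Either $F$ is empty, or it is the witness for $(c,j)$, whose members have labels $h$ and $i$. Among the first $q-1$ equations, the members of $F$ occur only in the equation for $(c,j)$. The unknown $c$ can occur only there and, through $c_h$, in its parent's equation.

- If $z\in F$, give $z$ the value in $\Pi$ with $z_j=1$ whose labelled coordinate is 0.
- If $z\notin F$, give $c$ and all members of $F$ the common value $v\in\Pi$ with $v_h=0$ and $v_i=1$.

Set all other unknowns to zero. In both cases the first $q-1$ equations hold, while $c_i+y_h+z_j=1$. ∎

### 3.5. Recovery up to the Critical Values

**Theorem 3.5.** *Let $k\le\frac53\sqrt d$. With high probability, uniformly in $k$,*

$$\{x\ge0: Bx=Bx^*\}=\{x^*\}$$

*holds for every weighting $B$ of $A$ and every $x^*\ge0$ supported in $X$. In particular, recovery is unique with high probability for $A$ if $k\le\tilde k_\delta$, and for $\tilde A$ if $k\le k_{crit}$.*

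*Proof.* Let $K$ be the union of all ambiguous subsets of $Y$. By choosing witnesses repeatedly, we see that each $c\in K$ is the root of a tree at $(c,3)$ in $Y$ of any prescribed depth $t$. For fixed $t$, Lemmas 3.3 and 3.4 give

$$\mathbb E|K|\le np\,u_t^2+O(1).$$

Since $np\sim\frac{27}{16}\sqrt d$ and $u_t\to0$, it follows that $\mathbb E|K|=o(\sqrt d)$. By Markov's inequality, $|K|\le\varepsilon\sqrt d$ with high probability. Together with Lemma 3.2, this shows that with high probability $Y$ has no ambiguous subset at all.

Given their sizes, $X$ and $Y$ are uniformly random subsets of $C$. We may therefore realize both as initial segments of one random ordering of $C$. Since $\frac{27}{16}>\frac53$, Chebyshev's inequality gives $|Y|\ge\frac53\sqrt d\ge|X|$, and hence $X\subseteq Y$, with high probability. Lemma 2.1 now yields uniqueness.

The last assertion follows from Lemma 3.1, because $\sqrt{8/3}<\frac53$. ∎

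**Remark 3.1.** For $A$ itself, the order $\sqrt d$ is optimal. Let $x^*$ count the particles in each cell. Each value of $x^*$ has probability at most $k!/n^k$. There are at most $\binom{d+k-1}{k}^3$ possible measurement vectors, and each belongs to at most one uniquely recoverable $x^*$. So the probability of uniqueness is at most

$$\frac{k!}{n^k}\binom{d+k-1}{k}^3\le\Big(\frac{e^2(d+k)^3}{nk^2}\Big)^k .$$

For $k=\lceil\sqrt{10d}\,\rceil$ the base tends to $4e^2/30<1$. Adding particles preserves non-uniqueness, so recovery fails with high probability for all $k\ge\sqrt{10d}$.

## 4. More Cameras – Arbitrary Left Degree

The preceding proof needs neither the exact dimension formulas nor the tail bound of [11]. For completeness we derive them for any geometry as in Section 2.1, which includes the four-camera cube of [11, Sect. 4]. The arguments are condensed forms of those in [11].

Put $\pi_r=1-|r|/n$ and $\bar\pi=\max_r\pi_r$. Let $Z=|R|-|\mathcal N(X)|$ be the number of zero measurements.

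**Proposition 4.1.** *For $k\ge1$ we have $\mathbb EZ=|R|-N_R(k)=\sum_r\pi_r^k$ and*

$$N_C(k)=n+\sum_{\emptyset\ne I\subseteq\{1,\dots,\ell\}}(-1)^{|I|}\sum_{c\in C}\Big(1-\frac{\sum_{i\in I}|r_i(c)|-|I|+1}{n}\Big)^k .$$

*Moreover, for $\theta>0$,*

$$\Pr\big(|Z-\mathbb EZ|\ge\theta\big)\le2\exp\Big(-\frac{2(1-\bar\pi^2)}{\ell^2(1-\bar\pi^{2k})}\,\theta^2\Big).$$

*Proof.* A given set of $a$ cells is unoccupied with probability $(1-a/n)^k$. For $I\neq\emptyset$, the rays $r_i(c)$ with $i\in I$ cover $\sum_{i\in I}|r_i(c)|-|I|+1$ cells. Linearity of expectation and inclusion–exclusion give both formulas.

The conditional expectation of $Z$ after $i$ particles is $Z_i=\sum\pi_r^{k-i}$, summed over the rays not yet hit. The $i$-th particle removes at most $\ell$ rays from this sum. Given the earlier particles, $Z_i$ therefore lies in an interval of length $L_i=\ell\bar\pi^{k-i}$. For such a martingale, the Azuma–Hoeffding inequality [7] states that $\Pr(|Z_k-Z_0|\ge\theta)\le2\exp(-2\theta^2/\sum_iL_i^2)$. Summing the geometric series gives the bound. ∎

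Inserting the ray lengths gives [11, Lemmas 3.1 and 4.1, Props. 3.2 and 4.2]. For $\ell=3$, the tail bound is [11, Prop. 3.5] with the constant $1/18$ improved to $2/9$.

## 5. Conclusion

Both recovery statements of [11] follow from one fact: a random set of at most $\frac53\sqrt d$ cells of the hexagon is unlikely to contain an ambiguous subset. This fact depends on the incidence pattern alone, so perturbed and unperturbed systems need no separate treatment.

Theorem 3.5 is asymptotic and gives no useful numerical failure bound at laboratory resolutions. We have not proved recovery for the four-camera cube, for which [11] evaluates the analogous critical values and tests them numerically. Nor do we address the larger threshold conjectured there for perturbed systems.
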